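# How Often Can Regularization Reverse a Data Ranking? Sharp Bounds for LAVA

Claude

*Autonomous unpublished manuscript*

## Abstract

LAVA (Just et al., 2023) ranks training points by the dual variables of an optimal transport problem. The ranking needs no learning algorithm, but it is computed with an entropic penalty of strength $\varepsilon$. We ask how many times two datapoints can trade places as $\varepsilon$ varies.

We answer this up to a constant factor. For $N$ training and $N$ validation points, we prove the following. **(1)** While $\varepsilon$ changes by a factor of two, the largest possible number of reversals visible at $b$ bits of precision is $\Theta(Nb)$, for every $b$ from $5\log_2N$ to $2^{\Omega(N)}$. In exact arithmetic a pair can therefore reverse exponentially often. **(2)** Almost the entire ranking can reverse $N^{1-o(1)}$ times, with swings comparable to the diameter of the data. **(3)** For every dataset, value differences are holomorphic in $\varepsilon$ on a sector of angle $\Omega(1/N)$ and are $O(N)$-Lipschitz. The Lipschitz bound has optimal order and removes the logarithm from Schmitzer's stability theorem. The upper bounds extend to unequal dataset sizes.

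## 1 Introduction

Data values are often used only through their order: a practitioner discards the lowest-ranked points, or a buyer acquires the highest-ranked ones. It therefore matters whether that order reflects the data or the settings of the valuation method.

Just et al. (2023) removed one such setting, the learning algorithm. Their method, LAVA, scores a point by the *calibrated gradient* of a class-wise Wasserstein distance between the training and validation sets. For efficiency, the gradient is read from an entropy-regularized problem. Their Theorem 2 asserts that the unregularized value differences can be recovered from the regularized solution. Kessler et al. (2025) corrected this identity, but the corrected formula contains multipliers of the unregularized problem. Neither formula says how the ranking behaves as $\varepsilon$ moves.

One might expect little to happen. The objective is strictly convex, its solution is smooth in $\varepsilon$, and both the transport cost and the entropy are monotone along the path. We show that the ranking can nevertheless oscillate, and we determine by how much.

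**A tight count of reversals.** The worst-case count is proportional to the number of datapoints times the number of bits used to compare values (Theorem 3).

**Reversal of the whole ranking.** The effect is not confined to near-ties. Almost all pairs can reverse together, nearly linearly many times (Theorem 4).

**Stability without assumptions on the data.** We continue the potentials to complex $\varepsilon$ on a region that depends only on the dataset sizes (Theorem 1). This gives the upper bound on reversals. It also gives a test for when a regularized comparison survives at $\varepsilon=0$ (Theorem 2).

## 2 Measuring Rank Stability along the Entropic Path

### 2.1 Data Values and Reversals

**Background on LAVA.** Take training points $(x_i,y_i)_{i\le N}$ and validation points $(x'_j,y'_j)_{j\le M}$, with uniform measures $\mu_t$ and $\mu_v$. Following Alvarez-Melis & Fusi (2020), the cost is
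$$C_{ij}=\|x_i-x'_j\|+c\,W\big(\mu_t(\cdot|y_i),\mu_v(\cdot|y'_j)\big),$$
where $W$ is the Wasserstein distance between feature distributions. We hold $C$ fixed and assume that its range $\Delta=\max C-\min C$ is positive. The coupling minimizing $\langle C,\pi\rangle+\varepsilon H(\pi|\mu_t\otimes\mu_v)$ is
$$\pi_{ij}=\frac1{NM}\exp\frac{f_i(\varepsilon)+g_j(\varepsilon)-C_{ij}}{\varepsilon}.$$
The value of point $i$ is its negated calibrated gradient, $-f_i+\frac1{N-1}\sum_{k\ne i}f_k$. The values of $i$ and $k$ thus differ by $N/(N-1)$ times the *gap*
$$G_{ik}(\varepsilon)=f_k(\varepsilon)-f_i(\varepsilon).$$

**Counting reversals.** A pair *reverses $n$ times at precision $b$* if there are $\varepsilon_0<\dots<\varepsilon_n$ at which its gap alternates in sign and has magnitude at least $2^{-b}\Delta$. Let $R(N,b)$ be the largest such $n$ over all datasets with $M=N$ and all pairs, subject to $\varepsilon_n\le2\varepsilon_0$.

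**Effective size.** With $m=\min(N,M)$ and $L=\operatorname{lcm}(N,M)$, put
$$\kappa=m\,\big(2+\log(2L/m)\big).$$
Logarithms are natural unless marked. If $N=M$, then $\kappa<3N$. In general, $\kappa$ grows only logarithmically with the larger dataset.

### 2.2 Dataset Size Alone Controls the Regularity of Values

**Theorem 1.** *For every cost matrix, each gap $G$ extends holomorphically to the sector $\Sigma=\{\varepsilon\in\mathbb C:16\kappa|\operatorname{Im}\varepsilon|<\operatorname{Re}\varepsilon\}$. On $\Sigma$,*
$$|G(\varepsilon)|\le\Delta+|\varepsilon|,\qquad|\operatorname{Im}G(\varepsilon)|\le4\kappa|\operatorname{Im}\varepsilon|.$$

All proofs are in Appendix A. The angle of the sector does not shrink as $\varepsilon/\Delta\to0$, although the kernel $e^{-C/\varepsilon}$ then has arbitrary phases and entries of vastly different sizes.

**Theorem 2.** *As $\varepsilon\downarrow0$, the potentials converge, up to constants, to an optimal unregularized dual solution. Defining $G(0)$ by this limit,*
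$$|G(\varepsilon)-G(\varepsilon')|\le4\kappa|\varepsilon-\varepsilon'|\qquad\text{for all }\varepsilon,\varepsilon'\ge0.$$
*If $N=M$, the constant $4\kappa$ can be replaced by $N$, but not by anything smaller than $(N-2)\log2$.*

The existence of the limit is classical (Cominetti & San Martín, 1994); the uniform rate is the new part. It yields a test that uses only the regularized solution: if $|G(\varepsilon)|>4\kappa\varepsilon$, the pair keeps its order all the way to $\varepsilon=0$. When the unregularized dual is not unique, this refers to the solution selected by the limit.

## 3 Worst-Case Reversals of Data Rankings

### 3.1 A Tight Count for a Single Pair

**Theorem 3.** *For any $N$, $M$, cost matrix and $b\ge0$, a pair reverses at most $70\kappa(b+3)$ times at precision $b$ in any interval $[\varepsilon_0,2\varepsilon_0]$. Conversely, there is an absolute constant $c_0>0$ such that, for all large $N$,*
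$$R(N,b)\ge c_0Nb\qquad\text{whenever }5\log_2N\le b\le2^{c_0N}.$$
*Hence $R(N,b)=\Theta(Nb)$ throughout this range.*

At $b=5\log_2N$ the worst case is $\Theta(N\log N)$ reversals. At the other end it is $2^{\Omega(N)}$, and the upper bound shows that so many reversals require doubly exponentially small gaps.

Repeating every training point equally often does not change the gaps. So when $N$ is a fixed multiple of $M$, as in LAVA's main experiments, the count is $\Theta(Mb)$ in the corresponding range of $b$.

The lower bound uses the dataset as a circuit. Each new training–validation pair is coupled to earlier pairs so weakly that it reads their potentials while barely changing them. This allows square roots of ratios of sums to be composed freely. A circuit of linear size produces $\Omega(N)$ oscillations, and each further constant-size block doubles their number.

### 3.2 Reversing Almost All Pairs at Once

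**Theorem 4.** *For all large $N=M$, there are a dataset and parameters $\varepsilon_0<\dots<\varepsilon_n\le2\varepsilon_0$, with $n\ge Ne^{-O(\sqrt{\log N})}$, such that:*

1. *a fixed $1-o(1)$ fraction of all training pairs reverses at every step;*
2. *one of these pairs has a gap of magnitude at least $\Delta/8$ at every $\varepsilon_j$.*

The Kendall correlation between consecutive rankings thus tends to $-1$. Together, Theorems 3 and 4 give $R(N,b)=N^{1-o(1)}b$ for all $3\le b\le2^{c_0N}$.

Both constructions use Euclidean features and a single label. All training–validation feature distances lie in $[9\Delta,10\Delta]$, so the swings in Theorem 4 are a constant fraction of the distances themselves.

## 4 Related Work

The closest stability result we know is that of Schmitzer (2019, Theorem 20). It bounds the change of discrete potentials between two regularization strengths by $O(\varepsilon\,n\log(nL))$, where $n=\max(N,M)$ and $\varepsilon$ is the larger strength. Theorem 2 replaces $\varepsilon$ by $|\varepsilon-\varepsilon'|$, replaces the larger size by the smaller, and removes the logarithm for $N=M$. Cutting at a gap in the potentials and using integrality of the marginals is an established idea; see also Chen et al. (2022). We add an entropy estimate and integrate over all cuts. Weed (2018) gives instance-dependent rates for entropic linear programs, Delalande (2022) treats the semi-discrete case with a regular marginal, and Chizat (2024) studies annealing schedules.

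Gwóźdź (2026) uses alternating scales to make entropic plans on an infinite space oscillate as $\varepsilon\to0$. Our datasets are finite, and $\varepsilon$ stays within a factor of two. Exponentially complex piecewise linear paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012). Our gate is the balancing update of Osborne (1960), and doubling oscillations by folding is a standard device (Telgarsky, 2016). Within data valuation, Tamine et al. (2025) and Diehl & Wilson (2025) study how semivalue rankings depend on the utility. We know of no earlier count of rank reversals for entropic potentials.

## 5 Discussion and Outlook

The strength of the regularizer can decide almost every comparison that LAVA makes, and agreement at two values of $\varepsilon$ does not imply agreement between them. Theorem 2 identifies comparisons that are safe. Our lower bounds are worst-case results and do not show that the rankings reported by Just et al. are unstable.

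Three questions remain. **(1)** Our features have dimension $2N+2$. What is the count in fixed dimension? **(2)** What is it for random or randomly perturbed data? **(3)** For constant $b$, what is the exact factor hidden in $N^{1-o(1)}$?

## Appendix A Full Proofs

### A.1 Notation and Tools

We prove Theorem 1 for differences of $f$ and of $g$ together. After transposing, we may therefore assume $N\ge M$. Put $r=L/N$.

Let $V$ be the disjoint union of the rows and columns, and view each entry $e=(i,j)$ as an edge. For a function $u$ on $V$, write $\nabla u_e=u_i-u_j$. For real $u$, write $\operatorname{osc}u=\max u-\min u$.

Given $S\subset V$, an edge is *outgoing* if only its row lies in $S$, and *incoming* if only its column does. These edges form the *cut* of $S$. Any complex matrix $P$ with row sums $1$ and column sums $N/M$ satisfies
$$\sum_{\rm out}P_e-\sum_{\rm in}P_e=k(S):=|S\cap\text{rows}|-\tfrac NM|S\cap\text{columns}|\ \in\ \tfrac1r\mathbb Z.\tag{1}$$

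We use two classical facts (Boas, 1954).

- **Bernstein's inequality.** A finite sum $F(s)=\sum_ka_ke^{\mathrm i\omega_ks}$ with all $\omega_k\in[-T,T]$ satisfies $\sup_{\mathbb R}|F'|\le T\sup_{\mathbb R}|F|$.
- **Jensen's zero bound.** If $F$ is holomorphic near a closed disc with center $x$ and $F(x)\ne0$, it has at most $\log_2(\max|F|/|F(x)|)$ zeros in the concentric disc of half the radius.

**Lemma 5.** *Let $u:V\to\mathbb R$. Suppose that for almost every $\lambda\in(\min u,\max u)$, the cut of $\{u>\lambda\}$ satisfies $\sum_{\rm cut}e^{-|\nabla u_e|}\ge1/(2r)$. Then $\operatorname{osc}u\le2\kappa$.*

*Proof.* Let $F_1(\lambda)=\sum_{\rm rows}e^{-|u_i-\lambda|}$ and $F_2(\lambda)=\sum_{\rm columns}e^{-|u_j-\lambda|}$. The sum over the cut is at most $F_1F_2$. So at almost every such $\lambda$, either $F_1\ge N/M$ or $F_2\ge\tau:=M/(2L)$.

Since $\int F_1=2N$, the first case occurs on a set of measure at most $2M$. The points within $\log(1/\tau)$ of a column value have measure at most $2M\log(1/\tau)$. Elsewhere $F_2$ has integral at most $2M\tau$, so the second case contributes measure at most $2M$ there. The three bounds add to $2\kappa$. ∎

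### A.2 Proof of Theorem 1

Write $t=1/\varepsilon=\sigma(1+\mathrm i\theta)$. The sector is given by $\sigma>0$ and $|\theta|<1/(16\kappa)$. A *solution* at $t$ is a vector $h\in\mathbb C^V$, taken modulo constants, for which
$$P_e=\exp(-tC_e+\nabla h_e)$$
has row sums $1$ and column sums $N/M$. For real $t$, the unique real solution has $P=N\pi$. Up to additive constants, it equals $tf$ on rows and $-tg$ on columns.

Set $p_e=|P_e|$ and $w=\operatorname{Im}h-\theta\operatorname{Re}h$. The cost then disappears from the phase:
$$P_e=p_e\exp\big(\mathrm i(\theta\log p_e+\nabla w_e)\big).\tag{2}$$
Call a solution *admissible* if $\max p\le2$ and $\operatorname{osc}w\le1/2$. In Steps 1–3, fix an admissible solution.

**Step 1: the moduli.** By (2),
$$\operatorname{Re}P_e\ge p_e\cos\tfrac12-|\theta|\,p_e|\log p_e|\ge\tfrac78p_e-2|\theta|.$$
Sum over a row or column and use $|\theta|M\le1/32$. Together with the triangle inequality, this shows that each row or column sum of $p$ lies between $1$ and $3/2$ times the corresponding sum of $P$. In particular, $\max p\le3/2$.

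**Step 2: the phases.** We claim that
$$\operatorname{osc}w\le4\kappa|\theta|<\tfrac14.\tag{3}$$
Suppose $w$ is not constant, and let $S=\{w>\lambda\}$ with $\min w<\lambda<\max w$. On its cut put $d_e=|\nabla w_e|$, $A=\sum p_e$ and $q_e=p_e/A$. Let $s=A$ if $k(S)=0$, and $s=1$ otherwise.

Multiply (1) by $s^{-\mathrm i\theta}$. The right side stays real, so taking imaginary parts gives
$$\sum_{\rm cut}p_e\sin\big(d_e\pm\theta\log(p_e/s)\big)=0,$$
with the plus sign on outgoing edges. For both choices of $s$,
$$|\log(p_e/s)|\le\log(1/q_e)+\log(2r).$$
When $k(S)\neq0$, this uses $p_e\le2$ and $A\ge|k(S)|\ge1/r$. Since sine is $1$-Lipschitz and $\sin d_e\ge d_e/2$,
$$\tfrac12\sum q_ed_e\le|\theta|\Big(\sum q_e\log(1/q_e)+\log(2r)\Big).$$
In particular $\theta\ne0$. By concavity of the logarithm,
$$\log\sum_{\rm cut}e^{-d_e/(2|\theta|)}\ge\sum q_e\log\frac{e^{-d_e/(2|\theta|)}}{q_e}\ge-\log(2r).$$
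Lemma 5, applied to $w/(2|\theta|)$, proves (3).

**Step 3: the Jacobian.** The Jacobian of the marginal equations is the bilinear form $\sum_eP_e\nabla a_e\nabla a'_e$ on functions modulo constants. We show that it is nonsingular.

Let $e_1,\dots,e_{N+M-1}$ be the edges of a maximum spanning tree for the weights $p$, in the order chosen by Kruskal's algorithm. Give the real functions modulo constants the inner product $\sum_ep_e\nabla a_e\nabla a'_e$. Let $U_k$ consist of those with zero gradient on $e_1,\dots,e_k$. Choose a unit vector $\varphi_k\in U_{k-1}$ orthogonal to $U_k$. These vectors form an orthonormal basis, so the matrix
$$\Phi_{ek}=\sqrt{p_e}\,(\nabla\varphi_k)_e$$
satisfies $\Phi^\top\Phi=I$. With $\omega_{ek}=\log(p_{e_k}/p_e)$, it has two further properties.

- If $\omega_{ek}<0$, then $\Phi_{ek}=0$. Indeed, the ends of $e$ are already connected by $e_1,\dots,e_{k-1}$.
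- Always $|\Phi_{ek}|\le e^{-\omega_{ek}/2}$. Indeed, $\varphi_k$ is the unique element of least norm in $\varphi_k+U_k$. Clamping it between its values at the ends of $e_k$ stays in this affine space and cannot increase the norm. Hence $|(\nabla\varphi_k)_e|\le|(\nabla\varphi_k)_{e_k}|\le p_{e_k}^{-1/2}$.

Let $T=\log(100NM(N+M))$. Then
$$T\le\log200+3\log M+2\log(N/M)\le2\kappa.$$
Split $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ keeps the entries with $\omega_{ek}\le T$. The Frobenius norm gives the operator norm bound $\|\Phi_2\|\le0.1$, and hence $\|\Phi_1\|\le1.1$.

For real $s$, define $\Phi(s)_{ek}=e^{\mathrm is\omega_{ek}}\Phi_{ek}$, and likewise $\Phi_1(s)$ and $\Phi_2(s)$. This multiplies each matrix on both sides by diagonal unitaries, so it preserves norms. Bernstein's inequality, applied to $\langle a,\Phi_1(s)a'\rangle$ for unit vectors $a,a'$, gives
$$\|\Phi(\theta)-\Phi\|\le1.1\,T|\theta|+0.2<0.34.$$

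In the basis $(\varphi_k)$, the Jacobian is $J=\Phi^\top\operatorname{diag}(P_e/p_e)\Phi$. Let $E=\operatorname{diag}(e^{\mathrm i\nabla w_e})$. By (2),
$$\operatorname{diag}(p_{e_k}^{-\mathrm i\theta})\,J=\Phi(\theta)^*E\Phi=I+(\Phi(\theta)-\Phi)^*E\Phi+\Phi^\top(E-I)\Phi.$$
The last two terms have total norm at most $0.34+0.5<1$. Thus $J$ is invertible.

**Step 4: continuation.** For rows $i$ and $k$,
$$p_{ij}\ge p_{kj}\exp\big(\operatorname{Re}(h_i-h_k)-\sigma\Delta\big).$$
Summing over $j$ and using Step 1 gives
$$|\operatorname{Re}(h_i-h_k)|\le\sigma\Delta+\log\tfrac32.\tag{4}$$
The same holds for two columns. Some $p_e$ lies in $[1/M,2]$, which bounds the offset between rows and columns. With (3), this shows that the admissible solutions over any compact subset of the sector form a compact set.

By Steps 1 and 2, solutions near an admissible one are admissible. By Step 3 and the implicit function theorem, they form a local holomorphic graph over $t$. The projection from admissible solutions to the sector is therefore a proper local homeomorphism, hence a covering. The sector is simply connected, so the component containing the real solutions is the graph of a holomorphic function $h(t)$.

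Finally,
$$h/t=(\operatorname{Re}h)/\sigma+\mathrm i\varepsilon w.$$
By (3) and (4), each gap satisfies $|G|\le\Delta+\sigma^{-1}\log\frac32+|\varepsilon|/4\le\Delta+|\varepsilon|$. It also satisfies $|\operatorname{Im}G|\le4\kappa|\theta|\operatorname{Re}\varepsilon=4\kappa|\operatorname{Im}\varepsilon|$. ∎

### A.3 Proof of Theorem 2

**General sizes.** Letting $\operatorname{Im}\varepsilon\to0$ in Theorem 1 gives $|G'|\le4\kappa$ on $(0,\infty)$. With the normalization $f_1=0$, the vector $f$ therefore converges as $\varepsilon\downarrow0$. The column equations give $g_j\to\min_i(C_{ij}-f_i(0))$, so the limit is dual feasible. It is optimal because the regularized optimal value tends to the unregularized one.

**Equal sizes.** Absorb a constant into $g$ so that $P_{ij}=e^{(f_i+g_j-C_{ij})/\varepsilon}$ is doubly stochastic. Put $u_i=-f_i'$ on rows and $u_j=g_j'$ on columns. Then $-\varepsilon P_e'=P_e(\log P_e+\nabla u_e)$.

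Take $S=\{u>\lambda\}$ with $\min u<\lambda<\max u$, and let $d_e=|\nabla u_e|$. Differentiating (1) with $S$ fixed gives
$$\sum_{\rm out}P_e\log\frac{P_e}{e^{-d_e}}+\sum_{\rm in}P_e\log\frac1{P_e}+\sum_{\rm in}P_ed_e=0.$$
There must be an outgoing edge, since otherwise the left side is positive. Put $A=\sum_{\rm out}P_e$ and $Z=\sum_{\rm out}e^{-d_e}$. The log-sum inequality yields
$$A\log(A/Z)+\sum_{\rm in}P_e\log(1/P_e)\le0.$$

If $A\ge1$, it follows that $Z\ge1$. If $A<1$, then by (1) the incoming entries, which lie in $[0,1]$, sum to $A$ plus an integer. By concavity, their entropy is smallest when one equals $A$ and the rest are $0$ or $1$. It is thus at least $A\log(1/A)$, and again $Z\ge1$.

Now
$$Z=\Big(\sum_{\text{rows }i:\,u_i>\lambda}e^{\lambda-u_i}\Big)\Big(\sum_{\text{columns }j:\,u_j\le\lambda}e^{u_j-\lambda}\Big),$$
and each factor has integral $N$ over $\lambda\in\mathbb R$. By Cauchy–Schwarz, $\operatorname{osc}u\le\int\sqrt Z\,d\lambda\le N$.

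**Sharpness.** We use the Hessenberg pattern, a standard example in matrix scaling. Let $C_{ij}=0$ for $j\ge i-1$, and $C_{ij}=1$ otherwise. On the zero-cost entries define
$$P^*_{ij}=2^{\max(i,2)-2-\min(j,N-1)},$$
and put $P^*_{ij}=0$ elsewhere. This matrix is doubly stochastic and has product form on the zero-cost entries. So $P^*/N$ is the optimal plan of maximum entropy, which is the limit of the entropic plans. Consequently,
$$(f_N-f_2)/\varepsilon=\log(P_{NN}/P_{2N})\longrightarrow(N-2)\log2.$$
Lemma 7 below, with $s=N$, realizes this cost by a dataset. ∎

### A.4 Proof of the Upper Bound in Theorem 3

First suppose $\varepsilon_0\ge2^{b+3}\Delta$. The row equations give
$$e^{G_{ik}/\varepsilon}=\sum_jq_je^{(C_{kj}-C_{ij})/\varepsilon},\qquad q_j=N\pi_{kj}.$$
The column equations give $\operatorname{osc}g\le\Delta$, so $|Mq_j-1|\le e^{2\Delta/\varepsilon}-1\le2^{-b-1}$. Convexity of the exponential, applied also with $i$ and $k$ exchanged, shows that $G_{ik}$ is within $2^{-b-1}\Delta$ of the constant $\frac1M\sum_j(C_{kj}-C_{ij})$. No reversal at precision $b$ is possible.

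Otherwise, cover $[\varepsilon_0,2\varepsilon_0]$ by at most $35\kappa$ intervals of length $\ell=\varepsilon_0/(34\kappa)$. Consider one that contains a point $x$ of the alternating sequence. The closed disc of radius $2\ell$ about $x$ lies in $\Sigma$. On it $|G|\le\Delta+3\varepsilon_0\le2^{b+5}\Delta$, while $|G(x)|\ge2^{-b}\Delta$.

By Jensen's zero bound, the interval contains at most $2b+5$ zeros, and hence at most $2b+6$ points of the sequence. The total is at most $70\kappa(b+3)$. ∎

### A.5 Datasets That Compute

A *network* has nodes $1,\dots,n$ carrying positive functions $X_v(t)$ on $[1,2]$, with $X_1=1$. Each $v>1$ has nonempty sets $I_v,O_v$ of earlier nodes and an integer $\alpha_v$, and
$$X_v=e^{\alpha_vt}\Bigg(\frac{\sum_{u\in I_v}X_u}{\sum_{u\in O_v}X_u^{-1}}\Bigg)^{1/2}.\tag{5}$$

Node $v$ *owns* the arcs $(u,v)$ for $u\in I_v$ and $(v,u)$ for $u\in O_v$. It also has a positive integer *level* $\ell_v$, which its arcs inherit. We require that the nodes of $I_v\cup O_v$ be joined to one another by undirected paths of arcs of level less than $\ell_v$. The choice $\ell_v=v$ always meets this requirement.

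Let $D$ be the largest level. Let $B$ be an integer bounding every $|\alpha_v|$, and every $|\log(X_u/X_v)|$ along an arc. Let $H$ be an integer bounding $|\log(X_u/X_v)|$ for all pairs. These bounds must hold throughout $[1,2]$.

**Lemma 6.** *Let $n\ge2$, $0<\gamma<1$ and $\Lambda=\lceil6B+\log(4n^3/\gamma)\rceil$. There is an $n\times n$ integer cost matrix, with entries between $0$ and $\Delta_*=(D+1)\Lambda+H$, whose potentials at $\varepsilon=1/t$ satisfy*
$$\big|t(f_v-f_u)-\log(X_v/X_u)\big|\le\gamma\qquad\text{for all }u,v\text{ and all }t\in[1,2].$$

*Proof.* Set $C_{vv}=0$. Set $C_{uv}=\ell_v\Lambda-\alpha_v$ for $u\in I_v$, and $C_{vu}=\ell_v\Lambda+\alpha_v$ for $u\in O_v$. All remaining entries, the *background*, equal $\Delta_*$.

Fix $t$, and regard the off-diagonal entries of $Q_{uv}=e^{-tC_{uv}}X_u/X_v$ as a flow on the nodes. An arc of level $\ell$ carries between $e^{-t\ell\Lambda-3B}$ and $e^{-t\ell\Lambda+3B}$. A background entry carries at most $e^{-t(D+1)\Lambda}$.

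By (5), the arcs owned by $v$ bring into $v$ exactly as much as they take out. They therefore move some amount from $I_v$ to $O_v$. Return that amount along simple undirected paths of lower-level arcs, adding flow on arcs traversed forwards and subtracting it on arcs traversed backwards. Return each background flow along any simple path of arcs in the same way. The result is balanced at every node.

An arc of level $\ell$ has changed by at most the total original flow on higher-level arcs and background entries. This is at most $n^2e^{-t(\ell+1)\Lambda+3B}$. Its relative change is thus at most
$$\eta:=n^2e^{6B-\Lambda}\le\gamma/(4n).$$
Each off-diagonal row sum is at most $2ne^{3B-\Lambda}\le\eta$. Subtract it from the diagonal entry $1$. We obtain a doubly stochastic matrix $\widetilde Q$ with $|\log(\widetilde Q_e/Q_e)|\le2\eta$ for every entry $e$.

The true matrix $P=n\pi$ has the form $P_e=Q_ee^{\nabla\psi_e}$, where $\psi$ is defined on the $2n$ rows and columns and $\psi_v=tf_v-\log X_v$ on rows. Suppose two consecutive values of $\psi$, in sorted order, differ by more than $2\eta$. Let $S$ be the set above this gap. Then $P>\widetilde Q$ on outgoing edges and $P<\widetilde Q$ on incoming edges. This is impossible, since both matrices satisfy (1). Hence $\operatorname{osc}\psi\le4n\eta\le\gamma$. ∎

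**Operations.** Call a function *available* if both it and its reciprocal are carried by nodes. Taking $I_v=O_v=\{u\}$ and $\alpha_v=0$ makes a *copy* of $u$. From available functions $F_1,\dots,F_k$ and $\widetilde F_1,\dots,\widetilde F_l$, with repetitions allowed, we can make
$$e^{\alpha t}\sqrt{\frac{F_1+\dots+F_k}{\widetilde F_1+\dots+\widetilde F_l}}\tag{6}$$
available using $O(k+l)$ nodes. To do so, apply (5) to fresh copies of the $F_i$ and of the $1/\widetilde F_j$. The reciprocal is built likewise, with its own fresh copies.

All our networks consist of copies and these operations. Every arc can be charged to a copy at one of its ends, with at most three arcs per copy: the two it owns and the one linking it to the operation it feeds. Counting the diagonal as well, the next lemma applies to the matrices $C/\Delta_*$ with $s=4$.

**Lemma 7.** *Let $C\in[0,1]^{n\times n}$. Suppose each entry different from $1$ can be charged to its row or its column, with at most $s$ charges to any row or column. Then there are features in $\mathbb R^{2n+2}$ with $\|x_i-x'_j\|=2s+1+C_{ij}$.*

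*Proof.* Let $\Gamma=2s+2$ and $E_{ij}=\Gamma^2-(\Gamma-1+C_{ij})^2\in[0,2\Gamma]$. Split $E=E'+E''$ into the entries charged to rows and to columns. With $\mathbf e_i$ the standard basis vectors, take
$$x_i=\Big(\sqrt\Gamma\,\mathbf e_i,\ \frac{E'_{i\cdot}}{2\sqrt\Gamma},\ *,\ 0\Big),\qquad x'_j=\Big(\frac{E''_{\cdot j}}{2\sqrt\Gamma},\ \sqrt\Gamma\,\mathbf e_j,\ 0,\ *\Big).$$
The specified coordinates have squared norm at most $(s+1)\Gamma=\Gamma^2/2$. Choose the starred coordinates to make every squared norm equal $\Gamma^2/2$. Then $\|x_i-x'_j\|^2=\Gamma^2-E_{ij}$, as required. ∎

Give all points the same label. After rescaling, the class-wise cost is $C$ plus a constant, which changes neither the gaps nor $\Delta$.

We need two building blocks. Say that $Y$ *alternates $k$ times at height $a$* if, at $k+1$ successive points, it is alternately at least $a$ and at most $-a$. Put $\rho=2^{10}$.

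**Lemma 8 (comb).** *Let $K\ge1$. Suppose $X$ is available, $|\log X|=O(K)$, and at $k+1$ successive points $X$ is alternately at most $1$ and at least $\rho^K$. Then $O(K)$ further nodes make available a function $Z$ such that $|\log Z|\le3$ and $\log Z$ alternates $Kk$ times at height $1$. All the new functions have logarithm $O(K)$.*

*Proof.* Division by $\sqrt2$ is the operation $F\mapsto\sqrt{F/(F^{-1}+F^{-1})}$. So $O(K)$ nodes provide $X\rho^{-j}$ for all $0\le j\le K$. Using (6), form
$$\beta_j=\big(X\rho^{-j}+X^{-1}\rho^{j}\big)^{-1/2},\qquad Z=\Big(\sum_{j\text{ even}}\beta_j\Big/\sum_{j\text{ odd}}\beta_j\Big)^{1/2}.$$
Consecutive $\beta_j$ differ by a factor of at most $32$, so $1/8\le Z\le8$.

When $X=\rho^j$, we have $\beta_j=2^{-1/2}$, and the other terms sum to at most $2/31$. Since $31/(2\sqrt2)>e^2$, we get $(-1)^j\log Z\ge1$. Each of the $k$ passages of $X$ visits $1,\rho,\dots,\rho^K$ in increasing or decreasing order, and so contributes $K$ alternations. ∎

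We call $X=e^{13Kt}\rho^{-2K}$ the *ramp*. It is available with $O(K)$ nodes. Since $X(1)<1$ and $X(2)>\rho^K$, it satisfies Lemma 8 with $k=1$.

**Lemma 9 (fold).** *Suppose $e^Y$ and the constant $e^a$ are available, where $|Y|\le3$ and $0<a\le1$. Suppose $Y$ alternates $k$ times at height $a$. Define*
$$\widehat Y=\tfrac12\log\frac{\cosh Y}{\cosh(a/2)},\qquad\widehat a=\tfrac12\log\cosh(a/2).$$
*Then $O(1)$ nodes make $e^{\widehat Y}$ and $e^{\widehat a}$ available. Moreover $|\widehat Y|\le3$, $a^2/32\le\widehat a\le a$, and $\widehat Y$ alternates $2k$ times at height $\widehat a$.*

*Proof.* Each of $e^{a/2}$, $e^{\widehat Y}$ and $e^{\widehat a}$ is an instance of (6). The bounds follow from $0\le\log\cosh x\le|x|$, and from $\log\cosh x\ge x^2/4$ for $|x|\le1$.

Since $\cosh a\ge\cosh^2(a/2)$, we have $\widehat Y\ge\widehat a$ at the $k+1$ given points. Between consecutive ones $Y$ has a zero, where $\widehat Y=-\widehat a$. ∎

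### A.6 Proof of the Lower Bound in Theorem 3

Let $K=\lfloor c_1N\rfloor$ for a small absolute constant $c_1$, and let $d=\lfloor\log_2(b/14)\rfloor$. Apply the comb to the ramp. Then fold $d$ times, starting from the height $a_0=\frac12\log2$, for which $e^{a_0}=\sqrt2$ is available.

The logarithm of the output alternates $K2^d\ge Kb/28$ times at a height $a_d$. Since $a_{j+1}/32\ge(a_j/32)^2$ and $a_0/32\ge2^{-7}$,
$$a_d\ge2^{-7\cdot2^d}\ge2^{-b/2}.$$

The network has $O(K+d)$ nodes, which is at most $N$ if $c_0$ and $c_1$ are small. Pad it to $N$ nodes with copies of node $1$, and use the levels $\ell_v=v$. Then $B,D,H=O(N)$.

Lemma 6 with $\gamma=a_d/2$ gives a cost matrix with $\Delta=O(N(N+b))$. Because $N\le2^{b/5}$, we have $\Delta\le2^{b/2-2}$ for large $N$.

On $\varepsilon\in[1/2,1]$, the gap between node $1$ and the output alternates at least $Kb/28$ times with magnitude at least
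$$a_d/4\ge2^{-b/2-2}\ge2^{-b}\Delta.$$
Decreasing $c_0$ if necessary proves the count, and Lemma 7 supplies the dataset. ∎

### A.7 Proof of Theorem 4

We use two operations on networks with a designated output node.

- **Mirroring.** Exchanging $I_v$ with $O_v$ and negating $\alpha_v$ at every node replaces each function by its reciprocal.
- **Series connection.** Identify node $1$ of a second network with the output of a first. Since (5) is homogeneous of degree one, this multiplies every function of the second network by that output.

In both cases the existing levels remain valid, and so does the bound $B$. In particular, a series connection does not increase $D$.

Let $\mathcal N_1$ be the comb applied to the ramp. Inductively, suppose $\mathcal N_j$ has output $Z_j$, where $|\log Z_j|\le3$ and $\log Z_j$ alternates $K^j$ times at height $1$. Starting from a common node $1$, build one series of $7K$ replicas of $\mathcal N_j$ and another of $7K$ mirrored replicas. This makes $Z_j^{7K}$ available.

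Since $e^7>\rho$, Lemma 8 applies to $Z_j^{7K}$. Add its nodes at successive new levels and call the result $\mathcal N_{j+1}$. The logarithm of its output alternates $K^{j+1}$ times at height $1$.

By induction, $\mathcal N_j$ has at most $(C_0K)^j$ nodes, for an absolute constant $C_0\ge1$. Its parameters satisfy $B,D,H=O(jK)$.

Choose $K=\lceil e^{\sqrt{\log N}}\rceil$, and take the largest $J$ with $(C_0K)^J\le N/K^3$. Then $J\le\sqrt{\log N}$ and
$$K^J\ge\frac{N}{C_0^{J+1}K^4}=Ne^{-O(\sqrt{\log N})}.$$
Let $s$ be the size of $\mathcal N_J$. Connect $q=\lfloor(N-1)/(s-1)\rfloor\ge K^3$ replicas of it in series. Pad to $N$ nodes with fewer than $s$ copies of node $1$, at level $1$. A node $v$ in the $k$th replica satisfies
$$\log X_v=k\log Z_J+O(JK).\tag{7}$$
For this network $B,D=O(JK)$, and we may take $H=3q+O(JK)$. Lemma 6 with $\gamma=1/2$ gives
$$\Delta\le3q+O\big(JK(JK+\log N)\big)=(3+o(1))q.$$

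Consider the $K^J+1$ alternation points of $\log Z_J$, and put $\varepsilon=1/t\in[1/2,1]$. At these parameters, the gap between the two ends of the series alternates in sign. Its magnitude is at least $(q-\frac12)/2\ge\Delta/8$.

Since $JK=o(K^2)$, equation (7) and Lemma 6 also show that every pair of nodes whose replicas are at least $K^2$ apart reverses at every step. The remaining pairs, including those that involve padding, form a fraction $O(K^2/q)=o(1)$ of all pairs. Lemma 7 supplies the dataset. ∎
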